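# The Exact Sample Complexity of Replicably Learning Large-Margin Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of replicably learning large-margin halfspaces up to a factor $1+o(1)$. In high dimension, as the error $\epsilon$, the margin $\tau$ and the replicability parameter $\rho$ tend to zero, it equals
$$(1+o(1))\,\frac{\ln(1/\epsilon)}{4\pi\,\epsilon\,\tau^4\rho^2}.$$
A proper learner attains this value and no improper learner beats it. In particular, exactly one of the logarithms hidden in the $\widetilde O(\epsilon^{-1}\tau^{-4}\rho^{-2})$ bound of Kalavasis, Karbasi, Larsen, Velegkas, and Zhou (ICML 2024) is necessary. For TV indistinguishability we obtain the limiting trade-off between sample size and stability at every $\rho\in(0,1)$. For small $\rho$, this notion needs half as many samples as replicability. Finally, we find the exact price of requiring the *output* halfspace to have margin $\gamma$. The price has a phase transition at $\gamma\approx\sqrt{2\ln(1/\epsilon)/d}$ and grows linearly with the dimension $d$ beyond it. Thus every dimension-independent replicable learner must let its margin fall to $O(1/\sqrt d)$.

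## 1 Introduction

An experiment is more convincing when a second team, using fresh data, can reach the same outcome. Impagliazzo, Lei, Pitassi, and Sorrell [ILPS22] turned this requirement into a property of algorithms. Kalavasis, Karbasi, Moran, and Velegkas [KKMV23] studied a relaxation that compares only output distributions.

**Definition 1.1 (Replicability; TV Indistinguishability).** Let $\mathcal A$ be an $n$-sample algorithm with internal randomness $\omega$, and let $S,S'\sim\mathcal D^n$ be independent. The algorithm is *$\rho$-replicable* if $\Pr[\mathcal A(S,\omega)\ne\mathcal A(S',\omega)]\le\rho$ for every $\mathcal D$. It is *$\rho$-TV indistinguishable* if $\mathbb E\,d_{\rm TV}(\mathcal A(S),\mathcal A(S'))\le\rho$ for every $\mathcal D$, where $\mathcal A(S)$ denotes the law of the output on $S$.

We study the cost of these properties for the problem behind the Perceptron and the support vector machine (SVM).

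**Definition 1.2 (Large-Margin Halfspaces).** For an example $(x,y)\in(\mathbb R^d\setminus\{0\})\times\{\pm1\}$, write $z=yx/\|x\|$. A distribution $\mathcal D$ has *margin $\tau$* if some unit vector $w^\star$ satisfies $\langle w^\star,z\rangle\ge\tau$ on its support. For $\gamma\ge0$, let
$$\mathrm{err}^\gamma_{\mathcal D}(w)=\Pr_{\mathcal D}\big[\langle w,z\rangle\le\gamma\|w\|\big].$$

A *learner* must output, for every $\mathcal D$ with margin $\tau$ and with probability at least $1-\delta$, a classifier of error at most $\epsilon$. The classifier is arbitrary, as long as predictions are jointly measurable. A *learner with output margin* $\gamma>0$ must instead output a unit vector $w$ with $\mathrm{err}^\gamma_{\mathcal D}(w)\le\epsilon$. We refer to the first task as the case $\gamma=0$. Let $n_{\rm rep}$ and $n_{\rm TV}$ be the least sample sizes of a $\rho$-replicable and of a $\rho$-TV indistinguishable learner. We work with exact real arithmetic.

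**Table 1.1.** Prior bounds and ours. Our entries are exact up to a factor $1+o(1)$ as $\epsilon,\tau,\rho\to0$.

| Result | Task | Samples | Type |
|---|---|---|---|
| **Prior Work** | | | |
| [ILPS22] | replicable | $\widetilde O((d\epsilon^{-3}\tau^{-8}\rho^{-2})^{1.01})$ | upper |
| [KKLVZ24] | replicable, polynomial time | $\widetilde O(\epsilon^{-1}\tau^{-7}\rho^{-2})$ | upper |
| [KKLVZ24] | replicable | $\widetilde O(\epsilon^{-1}\tau^{-4}\rho^{-2})$ | upper |
| From [Zha26] | replicable | $\Omega(\epsilon^{-1}\tau^{-4}\rho^{-2})$ | lower |
| **Our Work** | | | |
| Theorem 1.3 | replicable | $\ln(1/\epsilon)/(4\pi\epsilon\tau^4\rho^2)$ | both |
| Theorem 1.4 | TV indistinguishable | $\ln(1/\epsilon)/(8\pi\epsilon\tau^4\rho^2)$ | both |
| Theorem 1.5 | replicable, output margin $\tau/2$ | $2d/(3\pi\epsilon\tau^2\rho^2)$ | both |

Kalavasis, Karbasi, Larsen, Velegkas, and Zhou [KKLVZ24] removed the dependence on $d$ by sharing a random projection to dimension $k\asymp\tau^{-2}\ln(1/\epsilon\tau\rho\delta)$. Their best sample bound comes from running a finite-class learner on a net in $\mathbb R^k$. Zhang [Zha26] later proved that VC dimension $v$ forces $\Omega(v^2/(\epsilon\rho^2))$ samples. Since $\lfloor\tau^{-2}\rfloor$ orthonormal vectors are shattered with margin $\tau$, the exponents in [KKLVZ24] are optimal.

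Two finer questions remain. First, the bounds differ by several logarithmic factors. Without replicability, $O(1/(\epsilon\tau^2))$ samples suffice at constant confidence, so one might expect all of these factors to be removable.

Second, the learners of [KKLVZ24] output halfspaces, but not halfspaces of large margin. Their output lies in a random $k$-dimensional subspace, onto which a fixed unit vector has a projection of length about $\sqrt{k/d}$. The dimension has therefore left the sample complexity and entered the margin. We ask whether this is necessary.

### 1.1 Our Contribution

All asymptotic statements refer to an arbitrary sequence of parameters $(\epsilon,\tau,\rho,\delta,\gamma,d)$ satisfying:

- **(A1)** $\epsilon,\tau,\delta\to0$, while $\rho$ and $\gamma/\tau$ stay bounded away from $1$;
- **(A2)** $d\tau^2/\ln(1/\epsilon\tau\rho)\to\infty$;
- **(A3)** $\ln(1/\delta)=o(\tau^{-2}\rho^{-2}\ln(1/\epsilon))$.

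Condition (A2) says that $d$ is well above the Johnson–Lindenstrauss dimension. Condition (A3) allows any polynomially small $\delta$. No relation among the rates of $\epsilon,\tau,\rho$ is assumed.

**Theorem 1.3 (Exact Sample Complexity).** *If $\gamma=0$ and $\rho\to0$, then*
$$n_{\rm rep}=(1+o(1))\,\frac{\ln(1/\epsilon)}{4\pi\,\epsilon\,\tau^4\rho^2}.$$

For TV indistinguishability, $\rho$ need not be small. Let $\Phi$ be the standard normal distribution function and let $\bar\Phi=1-\Phi$.

**Theorem 1.4 (Limit Law).** *If $\gamma=0$, then*
$$n_{\rm TV}=(1+o(1))\,\frac{\ln(1/\epsilon)}{16\,\epsilon\,\tau^4\,\Phi^{-1}\big(\tfrac{1+\rho}2\big)^2}.$$
*Hence, for fixed $c>0$, the best value of $\rho$ attainable with $c\ln(1/\epsilon)/(\epsilon\tau^4)$ samples converges to $2\Phi\big(1/(4\sqrt c)\big)-1$.*

Both statements are cases of a single formula that includes the output margin. Put
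$$L=\sqrt{2\ln(1/\epsilon)},\qquad M=\frac{\gamma\sqrt d}{\sqrt{1-\gamma^2/\tau^2}},$$
$$\Lambda(M,L)=\max_{0\le\theta\le1}\big\{\theta M+\theta(1-\theta)L\big\}=\begin{cases}(M+L)^2/(4L),&M\le L,\\ M,&M\ge L,\end{cases}\tag{1.1}$$
$$\psi_{\rm rep}(r)=r/\sqrt\pi,\qquad \psi_{\rm TV}(r)=2\Phi(r/2)-1 .$$

**Theorem 1.5 (The Price of Output Margin).** *We have*
$$n_{\rm TV}=(1+o(1))\frac{2\Lambda(M,L)^2}{\epsilon\,\tau^4\,\psi_{\rm TV}^{-1}(\rho)^2},\qquad\text{and, if }\rho\to0,\qquad n_{\rm rep}=(1+o(1))\frac{2\Lambda(M,L)^2}{\pi\,\epsilon\,\tau^4\rho^2}.$$
*The upper bounds are attained by proper learners that are stable on all distributions, and the TV indistinguishable learner runs in polynomial time. The lower bounds hold even if stability is required only on distributions with margin $\tau$.*

Since $\Lambda(0,L)^2=\ln(1/\epsilon)/8$, Theorem 1.5 implies Theorems 1.3 and 1.4. It has three further consequences.

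- An output margin of $o(L/\sqrt d)$ is free. At $M=L$ the cost has grown by a factor of $16$, and from there on the factor $\ln(1/\epsilon)$ is absent.
- Retaining a fixed fraction $a$ of the margin replicably costs $(1+o(1))\frac{2a^2}{\pi(1-a^2)}\cdot\frac{d}{\epsilon\tau^2\rho^2}$ samples. In general $\Lambda\ge\gamma\sqrt d$, so $n$ samples permit a margin of at most $(1+o(1))\tau^2\rho\sqrt{\pi\epsilon n/(2d)}$.
- As $\rho\to0$, the ratio $n_{\rm rep}/n_{\rm TV}$ tends to $2$.

At a technical level, our learner outputs $v+g$, where $v$ is computed from the data and $g$ is a standard Gaussian vector. An example is almost certainly safe if $\langle v,z\rangle\ge M+L$, and it is safe with high probability once $\langle v,z\rangle$ is somewhat above $M$. We therefore use an SVM with two hinges. A strong hinge leaves mass about $\epsilon$ below level $M$, and a weak one leaves a large multiple of $\epsilon$ below level $M+L$. Only the strong hinge contributes to the leading term of the variance of $v$. Its share of the total dual weight is the parameter $\theta$ in (1.1).

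The lower bound uses one rare and one common Gaussian cluster, and the same $\theta$ determines their positions. Any accurate classifier confines the center of the rare cluster to a set of very small Gaussian measure. Sharp isoperimetric inequalities then bound how stably such a set can be chosen.

The replicable version of our learner takes exponential time. For fixed $\rho$, it still achieves the stated upper bound on $n_{\rm rep}$, but we do not determine the exact constant in that regime.

### 1.2 Related Work

Our algorithm builds on several known ideas. Gaussian perturbation of a margin classifier appears in PAC-Bayes bounds [LST02], and perturbation of a regularized minimizer is standard in private learning [CMS11]. Our offset variables resemble those of the $\nu$-SVM [SSWB00]. The variance bound follows the usual subgradient argument for SVMs [SC08], and the rounding step is the Poisson coupling [MTM14, LE18, AS19]. A shared rejection filter like our validation loop is used in [Zha26].

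**Replicability.** Bun et al. [BGH+23] related replicability to privacy and gave the finite-class learner used in [KKLVZ24]. Larsen et al. [LMPS26] proved a nearly $(\log|\mathcal H|)^{3/2}$ lower bound for realizable finite classes, and Zhang [Zha26] found the worst-case rate up to constants. Hopkins et al. [HIKLY24] connected replicable mean estimation to isoperimetry, and our lower bound follows this point of view. Feldman, Lyu, and Talwar [FLT26] derive replicability lower bounds from data processing inequalities. Our hard instance is a variant of the Gaussian cluster problem of Feldman, Kornowski, and Lyu [FKL25]. The sharp constants rest on the theorems of Borell [Bor85] and of Milman and Neeman [MN22].

**Large-Margin Halfspaces.** Dimension-independent private learners were given by Nguyen, Ullman, and Zakynthinou [NUZ20]. Blondal et al. [BHHLT25] showed that the list replicability number of this class grows with $d$. That notion involves no shared randomness, whereas the dependence on $d$ in Theorem 1.5 persists with unlimited shared randomness.

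## 2 The Main Tools: A Two-Level SVM and Gaussian Rounding

The three results of this section are proved in Appendix B. We use throughout that $\Lambda$ is $1$-Lipschitz in $M$ and that
$$(M+L)/4\le\Lambda(M,L)\le M+L.\tag{2.1}$$

Given levels $m_1>0$ and $m_2=m_1+L$, and masses $\epsilon_1,\epsilon_2>0$, let
$$C_1=\frac{\Lambda(m_1,L)}{\tau^2},\qquad C_2=\frac{m_2}{\tau^2},\qquad V=\Big(\frac{C_1}{\sqrt{\epsilon_1}}+\frac{C_2}{\sqrt{\epsilon_2}}\Big)^2 .$$
The *two-level SVM* minimizes, over $(v,b)\in\mathbb R^d\times[0,\infty)^2$,
$$F_{\mathcal D}(v,b)=\frac{\|v\|^2}2+\sum_{j=1}^2\Big(\frac{b_j^2}{2\tau}+C_jb_j+\frac{C_j}{\epsilon_j}\,\mathbb E_{\mathcal D}\big(m_j-b_j-\langle v,z\rangle\big)_+\Big).$$
We write $F_S$ when $\mathcal D$ is the empirical distribution of $S$. The offsets $b_j$ serve only to keep the minimizer stable on distributions without a margin.

**Lemma 2.1 (Two-Level SVM).** *Let $\mathcal D$ be any distribution and let $S\sim\mathcal D^n$. Let $\xi=(v,b)$ minimize $F_{\mathcal D}$ and let $\hat\xi$ minimize $F_S$. Then:*

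1. $\Pr_{\mathcal D}[\langle v,z\rangle<m_j-b_j]\le(1+48\tau)\epsilon_j$ *for* $j=1,2$.
2. $\mathbb E\|\hat\xi-\xi\|^2\le(1+\tau)(1+48\tau)V/n$.
3. *If $\mathcal D$ has margin $\tau$, then $b=0$ and $\|v\|\le m_2/\tau$.*

The next scheme takes the place of the projection and the Alon–Klartag rounding in [KKLVZ24].

**Lemma 2.2 (Stability of Gaussian Rounding).** *There is a random map $\mathtt{Round}:\mathbb R^d\to\mathbb R^d$ such that, for all $v,v'$, we have $\mathtt{Round}(v)\sim\mathcal N(v,I)$ and*
$$\Pr[\mathtt{Round}(v)\ne\mathtt{Round}(v')]\le\psi_{\rm rep}(\|v-v'\|).$$

Its counterpart for TV indistinguishability is the identity $d_{\rm TV}(\mathcal N(v,I),\mathcal N(v',I))=\psi_{\rm TV}(\|v-v'\|)$.

We also need a converse. Let $\mathcal G$ be the standard Gaussian measure on $\mathbb R^k$ and let $\nu,G,G'\sim\mathcal G$ be independent. For $c\in(0,1)$, put
$$X=c\nu+\sqrt{1-c^2}\,G,\qquad X'=c\nu+\sqrt{1-c^2}\,G',\qquad s^2=2(1-c^2).\tag{2.2}$$
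A *locator of depth $Q$* receives $X$, shared randomness and private randomness, and outputs a Borel set $B$ with $\mathcal G(B)\le e^{-Q^2/2}$. Its randomness is independent of $(\nu,G,G')$. Let $B'$ be its output on $X'$ with the same shared randomness and fresh private randomness.

**Proposition 2.3 (Instability of Locators).** *Consider a sequence of locators, in arbitrary dimensions, with $Q\to\infty$ and $\Pr[\nu\in B]\to1$. Then:*

1. $\mathbb E\,d_{\rm TV}\big(\mathrm{Law}(B\mid X),\mathrm{Law}(B'\mid X')\big)\ge(1-o(1))\,\psi_{\rm TV}(sQ)$.
2. *If $sQ\to0$, then* $\Pr[B\ne B']\ge(1-o(1))\,\psi_{\rm rep}(sQ)$.

**Conventions.** We treat the two notions together. Let $\psi$ be $\psi_{\rm rep}$ or $\psi_{\rm TV}$, and set
$$r=\psi^{-1}(\rho),\qquad\Lambda=\Lambda(M,L),\qquad N=\frac{2\Lambda^2}{\epsilon\tau^4r^2}.$$
The function $\psi$ is concave and strictly increasing on $[0,\infty)$, and $r=\Theta(\rho)$ is bounded. Consequently, for fixed $0<\kappa<\kappa'$,
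$$\psi(\kappa r)/\psi(\kappa'r)\ \text{ is bounded away from }1.\tag{2.3}$$
Below, $\eta>0$ is a small constant. Constants in $O(\cdot)$ do not depend on $\eta$, while terms $o(\cdot)$ may. Inequalities are asserted for all sufficiently late members of the parameter sequence.

## 3 Replicably Learning Large-Margin Halfspaces: Algorithm 1

We show that $(1+O(\eta))N$ samples suffice. Since $\eta$ is arbitrary, this gives the upper bounds in Theorem 1.5.

**Description of Algorithm 1.** Let $a=\gamma/\tau$ and $\Delta=\eta(M+L)$. We run the two-level SVM with
$$m_1=M+\frac{5\Delta}{1-a},\qquad\epsilon_1=(1-4\eta)\epsilon,\qquad\epsilon_2=\epsilon/\eta^2 .$$
The $1$-Lipschitz function $\Gamma(v,b)=\max\{b_1,b_2,\|v\|-m_2/\tau\}$ detects inputs that are far from having a margin. Otherwise we round the SVM solution until a validation set accepts it.

> **Algorithm 1** (all internal randomness is shared)
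>
> 1. Set $n\gets\lceil2(1+\eta)V/r^2\rceil$ and $T\gets\lceil\ln(1/\rho)\rceil+1$.
> 2. Draw a training set $S$ of size $n$ and a validation set $S_0$ of size $\lceil\eta n\rceil$.
> 3. Compute the minimizer $\hat\xi=(\hat v,\hat b)$ of $F_S$.
> 4. Draw $u_0\sim U[\Delta/2,\Delta]$. If $\Gamma(\hat\xi)>u_0$, **return** a fixed unit vector.
> 5. For $i=1,\dots,T$, with independent randomness in each round:
>    - draw $w_i\gets\mathtt{Round}(\hat v)$ and $u_i\sim U[(1-2\eta)\epsilon,(1-\eta)\epsilon]$;
>    - if $\mathrm{err}^\gamma_{S_0}(w_i)\le u_i$, **return** $w_i/\|w_i\|$.
> 6. **Return** the output of the margin Perceptron on $S$ (Lemma A.4).

For TV indistinguishability, $\mathtt{Round}(\hat v)$ is simply a draw from $\mathcal N(\hat v,I)$. Note that
$$\Delta\to\infty\qquad\text{and}\qquad\epsilon n=\Omega\big(\tau^{-4}\rho^{-2}\ln(1/\epsilon)\big).\tag{3.1}$$

**Correctness of Algorithm 1.** Suppose $\mathcal D$ has margin $\tau$. Then so does $S$. Lemma 2.1(3) gives $\Gamma(\hat\xi)=0$, so Step 4 never returns.

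Each $w_i$ is independent of $S_0$. By a Chernoff bound, Step 5 accepts a vector with $\mathrm{err}^\gamma_{\mathcal D}>\epsilon$ with probability at most $Te^{-\eta^3\epsilon n/2}$. By Lemma A.4, the Perceptron fails with probability at most $O(\tau^{-2})e^{-\Omega(\tau^2\epsilon n)}$. By (3.1) and (A3), these probabilities sum to at most $\delta$.

**Replicability of Algorithm 1.** Now let $\mathcal D$ be arbitrary, with population minimizer $\xi=(v,b)$. Call an input $(S,S_0)$ *good* if $\|\hat\xi-\xi\|\le\Delta$ and, for $j=1,2$, at most a $(1+\eta)\epsilon_j$ fraction of $S_0$ has $\langle v,z\rangle<m_j-b_j$. By Lemma 2.1 and Chebyshev's inequality, an input fails to be good with probability
$$O(r^2/\Delta^2)+O\big(1/(\eta^3\epsilon n)\big)=o(\rho).$$

**Lemma 3.1.** *On a good input with $\Gamma(\hat\xi)\le\Delta$, each round of Step 5 accepts with probability $1-o(1)$, uniformly in $\mathcal D$ and in the input.*

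The proof is in Appendix C.

Consider two executions, and mark the second with primes. For replicability, they share all randomness. For TV indistinguishability, we fix the two inputs and couple the executions by using the same $u_0,\dots,u_T$ and a maximal coupling of the Gaussians in each round. In both cases it suffices to show that the outputs differ with probability at most $\rho$. In both cases, given the inputs, $\Pr[w_i\ne w_i']\le\psi(\|\hat v-\hat v'\|)$.

Since $\hat\xi$ and $\hat\xi'$ are i.i.d., Lemma 2.1(2) gives
$$\mathbb E\|\hat\xi-\hat\xi'\|^2\le2\,\mathbb E\|\hat\xi-\xi\|^2\le(1-\eta/3)^2r^2.\tag{3.2}$$
Hence the executions decide differently in Step 4 with probability at most $2r/\Delta=o(\rho)$.

Call a round *discordant* if $w_i\ne w'_i$ or if exactly one execution accepts. Let $\chi$ be the distribution function of $u_i$. The map $x\mapsto\chi(x^2)$ is $2/(\eta\sqrt\epsilon)$-Lipschitz. Moreover, an empirical frequency $\hat e$ with mean $e>0$, computed from $|S_0|$ trials, satisfies
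$$\mathbb E|\sqrt{\hat e}-\sqrt e|\le\mathbb E|\hat e-e|/\sqrt e\le|S_0|^{-1/2}.$$
The vector $w_i$ is independent of both validation sets. So the probability that $w_i=w_i'$ and exactly one execution accepts is at most
$$\mathbb E\Big|\chi\big(\mathrm{err}^\gamma_{S_0}(w_i)\big)-\chi\big(\mathrm{err}^\gamma_{S'_0}(w_i)\big)\Big|\le\frac4{\eta\sqrt{\epsilon|S_0|}}=o(\rho).$$
Let $p_{\rm dis}$ be the probability that a round is discordant, given both inputs. By Jensen's inequality and (3.2),
$$\mathbb E\,p_{\rm dis}\le\psi\big((1-\eta/3)r\big)+o(\rho).$$

Suppose both inputs are good and both executions pass Step 4. The outputs can then differ only if the first execution rejects all $T$ rounds, or if it reaches a discordant round. Given the inputs, the rounds are i.i.d. By Lemma 3.1, these two events have probabilities at most $o(1)^T=o(\rho)$ and $(1+o(1))p_{\rm dis}$. Altogether, the outputs differ with probability at most
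$$(1+o(1))\,\psi\big((1-\eta/3)r\big)+o(\rho),$$
which is at most $\rho$ by (2.3).

**Sample Complexity & Running Time of Algorithm 1.** By (2.1), we have $C_1=(1+O(\eta))\Lambda/\tau^2$ and $C_2=O(\Lambda/\tau^2)$. Thus $V=(1+O(\eta))\Lambda^2/(\epsilon\tau^4)$, and the algorithm uses $(1+O(\eta))N$ samples.

Step 3 is a convex quadratic program. Finding its minimizer to within distance $o(r)$ leaves the analysis unchanged, so the TV indistinguishable version runs in polynomial time. In the replicable version, $\mathtt{Round}$ takes exponential expected time.

## 4 A Matching Lower Bound

Suppose that for some fixed $\kappa\in(0,1)$, along a subsequence, there is a learner with stability parameter $\rho$ that uses $n=\lfloor(1-\kappa)N\rfloor$ samples. This covers all smaller sample sizes, since samples can be ignored. For replicability we assume $\rho\to0$. We turn the learner into a locator that contradicts Proposition 2.3.

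After passing to a further subsequence, we are in one of three cases:
$$\text{(I) }\gamma=0;\qquad\text{(II) }\gamma>0\text{ and }\gamma/\tau\to0;\qquad\text{(III) }\gamma/\tau\to a_0\in(0,1).$$

**Description of the Hard Instance.** Let $\theta=\min\{1,(M+L)/(2L)\}$ be the maximizer in (1.1), and set
$$k=d-1,\qquad\lambda=\frac1\theta-1,\qquad t=\frac{(1+\eta)\tau}\theta,\qquad\beta=\sqrt{\tau k},\qquad p=(1+\eta)\epsilon .$$
Thus $\lambda\in[0,1]$. In case (I), $\lambda=1$. In case (III), $M/L\to\infty$ by (A2), so $\lambda=0$.

For $\mu\in\mathbb R^k$, the distribution $\mathcal P_\mu$ draws $g\sim\mathcal G$ and outputs
$$(x,y)=\begin{cases}\big((t\mu+\sqrt{1-t^2}\,g,\ \lambda\beta),\ +1\big)&\text{with probability }p,\\ \big((g,\ \beta),\ -1\big)&\text{with probability }1-p.\end{cases}$$
Call a vector in $\mathbb R^k$ *typical* if its squared norm lies in $[(1-\tau)k,(1+\tau)k]$. For typical $\mu$, let $\mathcal D_\mu$ be $\mathcal P_\mu$ conditioned on the event that $g$ is typical and $|\langle\mu,g\rangle|\le\eta\tau k/2$.

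By Gaussian and chi-squared tail bounds, this event fails with probability at most $\zeta=4e^{-\eta^2\tau^2k/16}$. Likewise, $\mu\sim\mathcal G$ is atypical with probability at most $\zeta$. Since $\Lambda^2=O(d\tau^2)$, condition (A2) gives
$$\zeta=o(\epsilon),\qquad n\zeta=o(\rho).\tag{4.1}$$

The distribution $\mathcal D_\mu$ has margin $\tau$. Indeed, take $w=(\mu,-(1+\eta)\tau k/\beta)$. On the support of $\mathcal D_\mu$, both $\|w\|^2$ and $\|x\|^2$ equal $(1+O(\tau))k$. Since $t=(1+\lambda)(1+\eta)\tau$, examples of either label satisfy $y\langle w,x\rangle\ge(1+\eta/2-O(\tau))\tau k$.

**From Classifiers to Small Sets.** Let $\sigma=1$ in cases (I) and (II), and let $\sigma=\eta$ in case (III). Draw independent $Z,\nu\sim\mathcal G$ and put
$$\mu=\sqrt{1-\sigma^2}\,Z+\sigma\nu.$$
The locator will know $Z$ and search for $\nu$.

**Lemma 4.1.** *There is a number $Q\to\infty$ with*
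$$\frac Q{\sigma t}=(1+O(\eta))\frac\Lambda{\tau^2},$$
*and a map from pairs (hypothesis, $Z$) to sets $B$ with $\mathcal G(B)\le e^{-Q^2/2}$, with the following property. If the hypothesis is the learner's output on a sample from $\mathcal D_\mu^n$, then $\Pr[\nu\in B]\to1$.*

The proof is in Appendix D. The factor $\ln(1/\epsilon)$ enters here: an accurate classifier must accept a constant fraction of the rare cluster while accepting only an $O(\epsilon)$ fraction of the common one.

**From Learners to Locators.** Let $\ell=\lceil(1+\eta)pn\rceil$. Consider $Y_i=t\sigma\nu+\sqrt{1-t^2}\,g_i$ for $i\le\ell$, with independent $g_i\sim\mathcal G$. Let $X$ be their mean $\bar Y$, rescaled to have law $\mathcal G$. Then $X$ has the form (2.2) with
$$s^2=\frac{2(1-t^2)}{\ell t^2\sigma^2+1-t^2}=\frac{2+o(1)}{\ell t^2\sigma^2},$$
where we used $\ell t^2\to\infty$.

The residuals $Y_i-\bar Y$ are independent of $(\nu,\bar Y)$ and have a known law. So, given $X$, a locator can generate $Y_1,\dots,Y_\ell$ using private randomness. Its shared randomness consists of $Z$ and the learner's randomness. It proceeds as follows.

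1. It privately draws $n$ labels and the negative examples. If more than $\ell$ labels are positive, it outputs $\emptyset$.
2. It uses $(t\sqrt{1-\sigma^2}Z+Y_i,\lambda\beta)$ as the $i$-th positive example.
3. It runs the learner and applies the map of Lemma 4.1.

Conditionally on $(\nu,Z)$, the samples built from $X$ and $X'$ can be coupled with two independent samples from $\mathcal D_\mu^n$. Counting atypical $\mu$ as a failure, the coupling fails with probability at most
$$2e^{-\eta^2pn/3}+(2n+1)\zeta=o(\rho).$$
Therefore $\Pr[\nu\in B]\to1$. If the learner is replicable, then $\Pr[B\ne B']\le(1+o(1))\rho$. If it is TV indistinguishable, then convexity and data processing give the same bound for the quantity in Proposition 2.3(1).

**Sample Complexity.** By Lemma 4.1 and the choice of $n$,
$$sQ=(1+O(\eta))\sqrt{\frac2{\epsilon n}}\cdot\frac\Lambda{\tau^2}=(1+O(\eta))\frac r{\sqrt{1-\kappa}}.$$
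Choose $\eta$ so small that $sQ\ge(1+\kappa/4)r$. In the replicable case we also have $sQ\to0$. Proposition 2.3 now gives
$$(1+o(1))\,\psi(r)\ge(1-o(1))\,\psi\big((1+\kappa/4)r\big),$$
which contradicts (2.3). This completes the proof of Theorem 1.5. ∎

## 5 Conclusion

We found the leading term of the sample complexity of replicably learning large-margin halfspaces, including its dependence on the output margin. The loss of margin in earlier dimension-independent learners turns out to be unavoidable.

Three questions remain. The first is the exact constant for replicability at fixed $\rho$. This is a noise-stability problem for partitions with many cells, a setting in which simplex partitions need not be optimal [Lu26]. The second is the crossover at $d\asymp\tau^{-2}\ln(1/\epsilon)$, where our hard instance ceases to be separable. The third is the exact dependence on a fixed $\tau$, and whether proper and improper learners differ there.

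## A Deferred Tools

### A.1 Gaussian Inequalities

For $c\in[0,1]$, let $U_cf(x)=\mathbb Ef(cx+\sqrt{1-c^2}\,g)$ with $g\sim\mathcal G$. Means and norms of functions are taken under $\mathcal G$.

**Theorem A.1 (Hypercontractivity [Nel73]).** *If $1<p\le q$ and $c^2\le(p-1)/(q-1)$, then $\|U_cf\|_q\le\|f\|_p$.*

**Theorem A.2 ([Bor85]).** *Let $X,X'\sim\mathcal G$ be jointly Gaussian with cross-covariance $\varrho I$, where $\varrho\in(0,1)$. If $\mathcal G(A)=\bar\Phi(x)$, then $\Pr[X,X'\in A]\le\Pr[X_1>x,\,X_1'>x]$.*

The Gaussian perimeter of a Borel set $A$ is
$$P(A)=\sup\Big\{\int_A(\operatorname{div}\phi-\langle x,\phi\rangle)\,d\mathcal G:\ \phi\in C_c^\infty,\ \|\phi\|\le1\Big\}.$$
For a partition $\Omega=(\Omega_1,\dots,\Omega_q)$, put $P(\Omega)=\frac12\sum_iP(\Omega_i)$.

**Theorem A.3 (Gaussian Multi-Bubble Theorem [MN22]).** *Among partitions of $\mathbb R^q$ into $q$ cells of prescribed positive Gaussian measures, $P$ is minimized by one of the form $\Omega_i=\{x:x_i+y_i=\max_j(x_j+y_j)\}$ for some $y\in\mathbb R^q$.*

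### A.2 The Margin Perceptron

We recall a standard algorithm and its analysis. Let $K=\lfloor4/(\tau-\gamma)^2\rfloor+1$. Starting from $w=0$, scan the $n$ examples and replace $w$ by $w+z$ whenever $\langle w,z\rangle\le\gamma\|w\|$. Output the first iterate, normalized, that survives $\lfloor n/K\rfloor$ consecutive examples. If there is none, output a fixed unit vector.

**Lemma A.4.** *If $\mathcal D$ has margin $\tau>\gamma$, then the output has $\mathrm{err}^\gamma_{\mathcal D}>\epsilon$ with probability at most $Ke^{-\epsilon\lfloor n/K\rfloor}$.*

*Proof.* An update increases $\langle w,w^\star\rangle$ by at least $\tau$. It increases $\|w\|$ by at most $\min\{1,\gamma+1/(2\|w\|)\}$, which is at most $(\tau+\gamma)/2$ once $\|w\|\ge1/(\tau-\gamma)$. After $j$ updates, therefore,
$$j\tau\le\|w\|\le\frac2{\tau-\gamma}+j\,\frac{\tau+\gamma}2,$$
so $j<K$. Hence there are at most $K$ iterates, and one of them survives. Each iterate is tested on fresh examples, so a union bound finishes the proof. ∎

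## B Details for Section 2

### B.1 The Proof of Lemma 2.1

Subdifferentiating under the expectation gives the following necessary and sufficient conditions for $(v,b)$ to minimize $F_{\mathcal D}$. There are measurable weights $\alpha_j(z)\in[0,C_j/\epsilon_j]$, equal to $C_j/\epsilon_j$ where $\langle v,z\rangle<m_j-b_j$ and to $0$ where $\langle v,z\rangle>m_j-b_j$, such that
$$v=\mathbb E[(\alpha_1+\alpha_2)z],\qquad\bar\alpha_j:=\mathbb E\alpha_j\le C_j+b_j/\tau,\ \text{ with equality if }b_j>0.\tag{B.1}$$

*Part 1.* By (2.1), both $C_j$ lie in $[m_2/(4\tau^2),\,m_2/\tau^2]$. Comparing with the point $(0,(m_1,m_2))$ gives
$$C_jb_j\le F_{\mathcal D}(v,b)\le3m_2^2/\tau^2.$$
Thus $b_j\le12m_2$, and $\bar\alpha_j\le(1+48\tau)C_j$. The claim follows because $\alpha_j=C_j/\epsilon_j$ on the event in question.

We also obtain $\mathbb E\alpha_j^2\le(1+48\tau)C_j^2/\epsilon_j$. By Minkowski's inequality,
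$$\mathbb E(\alpha_1+\alpha_2)^2\le(1+48\tau)V.\tag{B.2}$$

*Part 2.* Use the coordinates $(v,b/\sqrt\tau)$. This only increases distances, and it makes $F_S$ a $1$-strongly convex function. Define
$$J(z)=\big((\alpha_1+\alpha_2)z,\ \sqrt\tau\,\alpha_1,\ \sqrt\tau\,\alpha_2\big).$$
The weights $\alpha_j$ give a subgradient $\mathsf g$ of $F_{\mathcal D}$ at $\xi$, and $\langle\mathsf g,\hat\xi-\xi\rangle\ge0$ by (B.1). The same weights give the subgradient $\mathsf g_S=\mathsf g+\mathbb E_{\mathcal D}J-\mathbb E_SJ$ of $F_S$ at $\xi$. Strong convexity and the optimality of $\hat\xi$ yield
$$\|\hat\xi-\xi\|^2\le-\langle\mathsf g_S,\hat\xi-\xi\rangle\le\langle\mathbb E_SJ-\mathbb E_{\mathcal D}J,\ \hat\xi-\xi\rangle.$$
So $\|\hat\xi-\xi\|\le\|\mathbb E_SJ-\mathbb E_{\mathcal D}J\|$, and $\mathbb E\|\hat\xi-\xi\|^2\le\mathbb E\|J\|^2/n$. Now use $\|J\|^2\le(1+\tau)(\alpha_1+\alpha_2)^2$ and (B.2).

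*Part 3.* Let $v$ minimize $F_{\mathcal D}(\cdot,0)$, with weights $\alpha_j$ satisfying the first equation of (B.1). Taking inner products of that equation with $w^\star$ and with $v$ gives
$$\tau^2(\bar\alpha_1+\bar\alpha_2)^2\le\|v\|^2\le\bar\alpha_1m_1+\bar\alpha_2m_2 .$$
Write $\bar\alpha_1=\theta(\bar\alpha_1+\bar\alpha_2)$ with $\theta\in[0,1]$. Then
$$\tau^2(\bar\alpha_1+\bar\alpha_2)\le m_1+(1-\theta)L\le m_2.$$
This gives $\bar\alpha_2\le C_2$ and $\|v\|\le m_2/\tau$. Multiplying the first inequality by $\theta$ gives
$$\tau^2\bar\alpha_1\le\theta m_1+\theta(1-\theta)L\le\Lambda(m_1,L),$$
so $\bar\alpha_1\le C_1$. Hence $(v,0)$ satisfies all of (B.1) and is the unique minimizer. ∎

### B.2 The Proof of Lemma 2.2

Let $\varphi_v$ be the density of $\mathcal N(v,I)$. Take a Poisson process $\{(Y_i,T_i)\}$ of unit intensity on $\mathbb R^d\times(0,\infty)$. Define $\mathtt{Round}(v)$ to be the $Y_i$ that minimizes $T_i/\varphi_v(Y_i)$. By the Mecke formula, its density at $y$ is
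$$\int_0^\infty e^{-t/\varphi_v(y)}dt=\varphi_v(y).$$
To compute it, enumerate the points in increasing order of $T_i/\varphi^*(Y_i)$, where $\varphi^*$ is the density of $\mathcal N(0,2I)$. Since $\varphi_v/\varphi^*\le2^{d/2}e^{\|v\|^2/2}$, the search terminates almost surely.

Let $R=\varphi_{v'}/\varphi_v$ and $D=\|v-v'\|$. By the Mecke formula and Jensen's inequality, the probability of agreement is
$$\int\frac{dy}{\int\max\big\{\frac{\varphi_v(y')}{\varphi_v(y)},\frac{\varphi_{v'}(y')}{\varphi_{v'}(y)}\big\}\,dy'}\ \ge\ \frac1{\mathbb E\max\{1,R(Y')/R(Y)\}},$$
where $Y,Y'\sim\mathcal N(v,I)$ are independent. Here $\ln(R(Y')/R(Y))\sim\mathcal N(0,2D^2)$. So, as $D\to0$, the probability of disagreement is at most $D/\sqrt\pi+O(D^2)$.

For general $D$, cut the segment from $v$ to $v'$ into $j$ equal pieces, take a union bound, and let $j\to\infty$. ∎

### B.3 The Multi-Bubble Theorem at Small Noise

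Let $f=(f_i)$ be nonnegative functions with $\sum_if_i=1$. For $X,X'$ as in (2.2), which have correlation $\varrho=c^2=1-s^2/2$, put
$$\mathrm{NS}_s(f)=1-\sum_i\mathbb Ef_i(X)f_i(X')=\sum_i\mathbb E\big[U_cf_i\,(1-U_cf_i)\big].$$
Let $E_q$ be the expected maximum of $q$ independent standard normals, so that $E_q\sim\sqrt{2\ln q}$.

We need a form of Theorem A.3 for $\mathrm{NS}_s$ that is uniform in the dimension. The proof combines a dimension reduction of the kind in [HT21] with the smoothing argument of [Nee14].

**Lemma B.1.** *Fix $q\ge2$ and $\eta>0$. There is $s_0>0$ such that, for all $s\le s_0$, all $k$, and all $f=(f_1,\dots,f_q)$ on $\mathbb R^k$ as above,*
$$\mathrm{NS}_s(f)\ge s\Big(\frac{E_q}{\sqrt\pi}\cdot q\min_i\mathbb Ef_i-\eta\Big).$$

*Proof.* For a probability vector $p$, let $I(p)=\pi^{-1/2}E_q\,q\min_ip_i$. Choose a polynomial $\Psi$ with $I-\eta\le\Psi\le I-\eta/2$ on the simplex. If the lemma fails, then for a sequence $s\to0$ the functional
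$$\mathcal E(f)=\mathrm{NS}_s(f)-s\Psi(\mathbb Ef)$$
takes a negative value in some dimension $k\ge q$. The admissible $f$ form a weakly compact subset of $L^2$, and $U_c$ is a compact operator. So we may take $f$ to minimize $\mathcal E$ in that dimension.

*Step 1: $f$ depends on at most $q$ directions.* Take a unit vector orthogonal to the $q$ vectors $\mathbb E[Xf_i(X)]$, and rotate it to the first coordinate. For small $\alpha>0$ and $Z\sim\mathcal N(0,1)$, let
$$f^Z(x)=f(\sqrt\alpha\,Z+\sqrt{1-\alpha}\,x_1,\ x_2,\dots,x_k).$$
Averaging over $Z$ raises the correlation in the first coordinate from $\varrho$ to $\varrho+\alpha(1-\varrho)$. In terms of the normalized Hermite coefficients $\hat f(\mathbf j)\in\mathbb R^q$, this gives
$$\mathbb E_Z\,\mathrm{NS}_s(f^Z)\le\mathrm{NS}_s(f)-\alpha(1-\varrho)\sum_{\mathbf j}j_1\,\varrho^{|\mathbf j|-1}\|\hat f(\mathbf j)\|^2 .$$
As a function of $Z$, the vector $\mathbb E_xf^Z(x)$ has Hermite coefficients $\alpha^{j/2}\hat f(j,0,\dots,0)$, and the coefficient with $j=1$ vanishes. It therefore has mean $\mathbb Ef$ and variance at most $\alpha^2$. It follows that
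$$\mathbb E_Z\Psi(\mathbb E_xf^Z)=\Psi(\mathbb Ef)+O_\Psi(\alpha^2).$$
Letting $\alpha\to0$, minimality forces $\hat f(\mathbf j)=0$ whenever $j_1>0$. So $f$ does not depend on this direction, and we may assume $k=q$.

*Step 2: the limit $s\to0$.* Let $u_i=U_cf_i$ and $\mathcal I=\Phi'\circ\Phi^{-1}$. We have
$$\nabla u_i(x)=\frac c{\sqrt{1-c^2}}\,\mathbb E\big[g\,f_i(cx+\sqrt{1-c^2}\,g)\big].$$
Among $[0,1]$-valued functions with a given mean, the indicator of a halfspace maximizes the norm of the first moment. Hence $\|\nabla u_i\|\le\sqrt2\,\mathcal I(u_i)/s$.

Define $\Theta(u)=\int_0^u y(1-y)\,\mathcal I(y)^{-1}dy$. This function is strictly increasing and $C^1$ on $[0,1]$, and $\Theta(1)=\int_{\mathbb R}\Phi\bar\Phi=1/\sqrt\pi$. By the chain rule,
$$\sum_i\mathbb E\|\nabla\Theta(u_i)\|\le\frac{\sqrt2}s\,\mathrm{NS}_s(f)<\sqrt2\,\Psi(\mathbb Ef).$$
So the functions $\Theta(u_i)$ are bounded in $W^{1,1}_{\rm loc}(\mathbb R^q)$. By the Rellich–Kondrachov theorem, along a subsequence they converge almost everywhere, and hence so do the $u_i$.

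Since $\mathbb E\,u_i(1-u_i)\to0$ and $\sum_iu_i=1$, the limits of the $u_i$ are the indicators of a partition $\Omega$. Let $p=\lim\mathbb Ef$ be its vector of measures. Integrating by parts against the test fields in the definition of perimeter gives
$$\Theta(1)P(\Omega_i)\le\liminf\mathbb E\|\nabla\Theta(u_i)\|.$$
Summing over $i$, we obtain
$$\sqrt{2/\pi}\,P(\Omega)\le\Psi(p)<I(p).\tag{B.3}$$
In particular, all $p_i$ are positive.

*Step 3: comparison with Theorem A.3.* Let $\Omega^*$ be the minimizer with measures $p$ and shift vector $y$. Let $i^*$ be the index of the cell containing $g\sim\mathcal G$. The interfaces have unit normals $(e_i-e_j)/\sqrt2$, so the divergence theorem gives $\mathbb Eg_{i^*}=\sqrt2P(\Omega^*)$.

Every random index $i$ with law $p$ satisfies $\mathbb Eg_i\le\mathbb Eg_{i^*}$, because $g_i+y_i\le g_{i^*}+y_{i^*}$ and $\mathbb Ey_i=\mathbb Ey_{i^*}$. Choose $i=\arg\max_jg_j$ with probability $q\min_jp_j$. Otherwise choose $i$ independently of $g$, in such a way that its overall law is $p$. This shows
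$$\sqrt2P(\Omega)\ge\sqrt2P(\Omega^*)\ge E_q\,q\min_jp_j,$$
which contradicts (B.3). ∎

### B.4 The Proof of Proposition 2.3

We may assume that the locator has countably many possible outputs $B_1,B_2,\dots$. Indeed, the sets of measure at most $e^{-Q^2/2}$ have a countable subfamily that is dense under the distance $\mathcal G(\cdot\,\triangle\,\cdot)$. Replace $B$ by the first member of this subfamily within distance $\alpha$ of it. This increases neither quantity in the proposition. Given $X$ and the locator's randomness, $\nu$ has a density. So, by dominated convergence, the change in $\Pr[\nu\in B]$ vanishes as $\alpha\to0$.

Put $H=Q^2/2-Q$.

*Part 1.* Let $f_i(x)=\Pr[B=B_i\mid X=x]$ and $A_{i,u}=\{f_i>u\}$. Then
$$\sum_i\int_0^1\mathcal G(A_{i,u})\,du=1,\qquad\Pr[\nu\in B]=\sum_i\int_0^1\Pr[X\in A_{i,u},\ \nu\in B_i]\,du,$$
and the expected total variation distance equals
$$\sum_i\int_0^1\Pr[X\in A_{i,u},\ X'\notin A_{i,u}]\,du .$$
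The pairs $(i,u)$ with $\mathcal G(A_{i,u})>e^{-H}$ have total measure at most $e^H$. They therefore contribute at most $e^{-Q}$ to $\Pr[\nu\in B]$. Hence the remaining pairs contribute $1-o(1)$ to the first sum.

For a remaining pair, write $A=A_{i,u}$ and $\mathcal G(A)=\bar\Phi(x)$, so that $x\ge\bar\Phi^{-1}(e^{-H})=(1-o(1))Q$. By Theorem A.2 and exchangeability,
$$\Pr[X,X'\in A]\le2\Pr[X_1'>X_1>x]\le2\,\mathcal G(A)\,\bar\Phi\Big(x\sqrt{\tfrac{1-\varrho}{1+\varrho}}\Big)\le2\,\mathcal G(A)\,\bar\Phi(sx/2).$$
Thus $\Pr[X\in A,X'\notin A]\ge\mathcal G(A)\,\psi_{\rm TV}(sx)$. Summing over the pairs and using the concavity of $\psi_{\rm TV}$ proves the claim.

*Part 2.* Now let $f_i(x)=\Pr[B=B_i\mid X=x,\omega]$, where $\omega$ is the shared randomness. Then $\Pr[B\ne B']=\mathbb E_\omega\mathrm{NS}_s(f)$. Call $i$ *small* if $\mathbb Ef_i\le e^{-H}$. As in Part 1, the small indices have total mass $1-o(1)$ on average over $\omega$.

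We pass to a scale on which Lemma B.1 applies with a fixed $q$. Fix $\eta$, and then a large constant $h$. Set
$$\alpha=h/H,\qquad p_0=e^{-(1-\eta)h},\qquad q=\lfloor\eta p_0^{-1}\rfloor.$$
For $Z\sim\mathcal G$, let $f^Z(x)=f(\sqrt{1-\alpha}\,Z+\sqrt\alpha\,x)$. Then
$$\mathrm{NS}_s(f)=\mathbb E_Z\,\mathrm{NS}_{s'}(f^Z),\qquad s'=s/\sqrt\alpha\to0 .$$
The masses of $f^Z$ are $p_i=U_{\sqrt{1-\alpha}}f_i(Z)$. For small $i$, Theorem A.1 and $0\le f_i\le1$ give
$$\mathbb E_Z\,p_i^{1+\eta}\le(\mathbb Ef_i)^{\frac{1+\eta}{1+\eta-\eta\alpha}}\le\mathbb Ef_i\cdot e^{-\eta h/(1+\eta)} .$$
Therefore, if $h$ is large enough,
$$\mathbb E_Z\sum_{i\text{ small}}p_i\,\mathbf 1\{p_i>p_0\}\le p_0^{-\eta}e^{-\eta h/(1+\eta)}=e^{-\eta^3h/(1+\eta)}\le\eta .$$
So the light mass $W=\sum_ip_i\mathbf 1\{p_i\le p_0\}$ satisfies $\mathbb E_{\omega,Z}W\ge1-\eta-o(1)$.

Distribute the indices with $p_i\le p_0$ among $q$ groups, always adding the next index to a currently lightest group. Put all other indices into the first group. Each group then has mass at least $W/q-p_0\ge(W-\eta)/q$. Merging indices cannot increase $\mathrm{NS}$, so Lemma B.1 gives
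$$\Pr[B\ne B']\ge s\sqrt{H/h}\,\Big(\frac{E_q}{\sqrt\pi}\big(1-2\eta-o(1)\big)-\eta\Big).$$
For large $h$ we have $E_q\ge(1-\eta)\sqrt{2h}$. The right side is then at least $(1-O(\eta))\,sQ/\sqrt\pi$. Since $\eta$ is arbitrary, the claim follows. ∎

## C Details for Algorithm 1

*Proof of Lemma 3.1.* The hypotheses give $b_j\le2\Delta$ and $\|\hat v\|\le m_2/\tau+\Delta$. In particular,
$$\langle v,z\rangle\ge m_j-b_j\quad\Longrightarrow\quad\langle\hat v,z\rangle\ge m_j-3\Delta .$$
Write $w=\hat v+g$ for the rounded vector. By Gaussian concentration, with probability at least $1-e^{-\Delta^2/2}$,
$$\|w\|\le\sqrt{d+\|\hat v\|^2}+\Delta\le\sqrt{d+m_2^2/\tau^2}+2\Delta.$$
The definition of $M$ says that $\sqrt{\gamma^2d+a^2M^2}=M$. Hence, on this event,
$$\gamma\|w\|\le M+a(m_2-M)+2\gamma\Delta=m_1-5\Delta+aL+2\gamma\Delta\le m_1-4\Delta.$$
The last step uses $\gamma\to0$ and $aL\le ML/(\tau\sqrt d)=o(\Delta)$, which follows from (A2).

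Split $S_0$ into three classes.

- Points with $\langle v,z\rangle<m_1-b_1$ form a fraction at most $(1+\eta)\epsilon_1\le(1-3\eta)\epsilon$.
- Other points with $\langle v,z\rangle<m_2-b_2$ form a fraction at most $2\epsilon_2$. On the event above, such a point is a margin error only if $\langle g,z\rangle\le-\Delta$.
- On the same event, any remaining point is a margin error only if $\langle g,z\rangle\le-L$.

The expected fraction of points in the last two classes that meet their condition on $g$ is at most $2\epsilon_2\bar\Phi(\Delta)+\bar\Phi(L)$. This is $o(\epsilon)$, since $\Delta\to\infty$ and $\bar\Phi(L)\le\epsilon/L$. By Markov's inequality, $\mathrm{err}^\gamma_{S_0}(w)\le(1-2\eta)\epsilon$ with probability $1-o(1)$, and in that case the round accepts. ∎

## D Details for Section 4

*Proof of Lemma 4.1.* With probability $1-o(1)$, the vector $\mu$ is typical and the learner succeeds on $\mathcal D_\mu$. By (4.1), an event of probability at most $\epsilon$ under $\mathcal D_\mu$ has probability at most $(1+\eta/2)\epsilon$ under $\mathcal P_\mu$. Under $\mathcal P_\mu$, such an event therefore has
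$$\text{probability}\le2\epsilon\ \text{ given }y=-1,\qquad\text{probability}\le1-\eta/4\ \text{ given }y=+1.\tag{D.1}$$

*Case (I).* Here $\nu=\mu$, and every example has last coordinate $\beta$. For the output classifier $h$, let $A=\{x\in\mathbb R^k:h(x,\beta)=+1\}$. Set
$$B=\{U_t\mathbf 1_A\ge\eta/4\}\ \text{ if }\mathcal G(A)\le2\epsilon,\qquad B=\emptyset\ \text{ otherwise.}$$
By (D.1), $\nu\in B$ whenever the learner succeeds. Markov's inequality and Theorem A.1, with exponents $1+L$ and $1+L/t^2$, give
$$\mathcal G(B)\le\Big(\frac4\eta\,(2\epsilon)^{1/(1+L)}\Big)^{1+L/t^2}=\exp\Big(-(1+o(1))\frac{L^2}{2t^2}\Big).$$
So we may take $Q=(1-o(1))L/t$. Since $t=2(1+\eta)\tau$ and $\Lambda=L/4$, this is the required value.

*A bound for $\gamma>0$.* Write the output unit vector as $w=(w',w_0)\in\mathbb R^k\times\mathbb R$. On the support of $\mathcal D_\mu$ we have $\gamma\|x\|\ge M_1$ for a deterministic $M_1=(1-o(1))\gamma\sqrt d$. Apply (D.1) to the event $y\langle w,x\rangle\le M_1$. The negative examples give
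$$-w_0\beta\ge M_1+\bar\Phi^{-1}(2\epsilon)\,\|w'\|,$$
and the positive examples give
$$t\langle w',\mu\rangle\ge M_1-\lambda w_0\beta-\bar\Phi^{-1}(\eta/4)\,\|w'\|.$$
Together,
$$t\langle w',\mu\rangle\ge(1+\lambda)M_1+\big(\lambda\bar\Phi^{-1}(2\epsilon)-\bar\Phi^{-1}(\eta/4)\big)\|w'\|.$$
Since $M_1>0$, this forces $w'\ne0$. Let $u=w'/\|w'\|$, and let $u$ be a fixed unit vector when $w'=0$.

Now divide by $\|w'\|\le1$. We have $\bar\Phi^{-1}(2\epsilon)=(1-o(1))L$ and $\gamma\sqrt d=\Theta(M)$, and also
$$(1+\lambda)M+\lambda L=\Lambda/\theta^2\to\infty.\tag{D.2}$$
The constant term is therefore negligible. With probability $1-o(1)$, we obtain
$$\langle u,\mu\rangle\ge Q_0:=(1-o(1))\,\frac{(1+\lambda)\gamma\sqrt d+\lambda L}t,\tag{D.3}$$
where $Q_0$ is deterministic.

*Case (II).* Here $\nu=\mu$ and $\gamma\sqrt d=(1-o(1))M$. Take $Q=Q_0$ and $B=\{x:\langle u,x\rangle\ge Q\}$, which has measure at most $e^{-Q^2/2}$. By (D.2),
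$$\frac Qt=(1-o(1))\frac{\Lambda}{\theta^2t^2}=(1+O(\eta))\frac\Lambda{\tau^2}.$$

*Case (III).* Here $\lambda=0$, $\sigma=\eta$ and $\Lambda=M$. With $a_1=a_0/(1+\eta)$, inequality (D.3) reads $\langle u,\mu\rangle\ge(a_1-o(1))\sqrt k$.

Let $W=\sigma Z-\sqrt{1-\sigma^2}\,\nu$. This is a standard Gaussian vector independent of $\mu$. The law of the sample depends on $(\nu,Z)$ only through $\mu$, so $W$ is independent of $(\mu,u)$. Moreover,
$$\nu=\sigma\mu-\sqrt{1-\sigma^2}\,W,\qquad Z=\sqrt{1-\sigma^2}\,\mu+\sigma W .$$
Put $\tilde u=u-a_1Z/\sqrt k$. The variables $\langle u,W\rangle$ and $\langle Z,\nu\rangle/\sqrt k$ have mean $0$ and variance $1$, and $\|Z\|^2/k\to1$ in probability. So, with probability $1-o(1)$,
$$\langle\tilde u,\nu\rangle\ge(\sigma a_1-o(1))\sqrt k,$$
$$\|\tilde u\|^2\le1+a_1^2-2a_1^2\sqrt{1-\sigma^2}+o(1)\le1-a_1^2+2\sigma^2 .$$
Take
$$B=\{x:\langle\tilde u,x\rangle>Q\|\tilde u\|\},\qquad Q=(1-o(1))\frac{\sigma a_1\sqrt k}{\sqrt{1-a_1^2+2\sigma^2}} .$$
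Then $\mathcal G(B)\le e^{-Q^2/2}$ and $\Pr[\nu\in B]\to1$. Finally,
$$\frac Q{\sigma t}=(1+O(\eta))\frac{a_0\sqrt d}{\tau\sqrt{1-a_0^2}}=(1+O(\eta))\frac M{\tau^2},$$
as required. ∎
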